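# Sweeping by positively α-far sets without absolutely continuous trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haddad, Jourani and Thibault reduced the sweeping process by positively $\alpha$-far sets of a Hilbert space to an unconstrained differential inclusion, and solved it in finite dimension. We show that in infinite dimension the constraint alone may rule out every solution. For each $\alpha\in\,]0,1[$ and each infinite dimensional Hilbert space, we construct a closed bounded $\alpha$-far set that rotates rigidly, is Lipschitz in time for the Hausdorff distance, and has no continuous selection of bounded variation on any time interval. On the other hand, a Lipschitz moving set that is $\alpha$-far on a tube of fixed radius always has a Hölder selection with an exponent larger than $1/2$. In infinite dimension, $1/2$ is the best exponent valid for all $\alpha$, and for $\kappa$-paraconvex values in Michael's sense, $0<\kappa<1$, the best exponent is exactly $1-\frac12\log_2(1+\kappa^2)$.

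*Keywords:* Sweeping process; positively $\alpha$-far set; paraconvex set; Hölder selection; $p$-variation; snowflake embedding.

*2020 Mathematics Subject Classification:* 34A60, 34G25, 49J52, 54C65

## 1 Introduction

Moreau's sweeping process [19] describes a point pushed by a moving closed subset $C(t)$ of a Hilbert space $H$:
$$-\dot u(t)\in N(C(t),u(t))\ \text{ a.e. } t\in[T_0,T],\qquad u(T_0)=u_0\in C(T_0).\tag{1.1}$$
Suppose that the motion is controlled, in the Hausdorff distance, by an absolutely continuous function $\zeta$, and let $N$ be the Clarke normal cone. Then (1.1) is solvable when the sets are convex [19] or uniformly prox-regular [7, 9]. In finite dimension closedness is enough [2, 7, 23].

Haddad, Jourani and Thibault [12] considered sets for which all Clarke subgradients of the distance function have norm at least $\alpha>0$ on a tube around the set. They proved, in any Hilbert space, that for such *positively $\alpha$-far* sets every solution of
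$$-\dot u(t)\in \alpha^{-2}|\dot\zeta(t)|\,\partial d(u(t),C(t)),\qquad u(T_0)=u_0\in C(T_0),\tag{1.2}$$
stays in $C(t)$ and solves (1.1). They also treated the perturbed inclusion
$$-\dot u(t)\in N(C(t),u(t))+F(t,u(t)),\tag{1.3}$$
for which they obtained existence in finite dimension. The later infinite dimensional existence theorems for this class that we know of [15, 16, 20] all use a compactness assumption.

Every solution of (1.1), (1.2) or (1.3) is an absolutely continuous selection of $C$. One may therefore ask whether the hypotheses of the reduction theorem provide even one such selection. A Lipschitz multimapping on an interval has Lipschitz selections if its values are compact (see [4]), or closed and convex in a Hilbert space [19]. Continuous selections were obtained by Michael [18] for paraconvex values and by Kupka [17] for locally finite dimensional values. The recent obstructions in [14] concern multimappings that are only Hölder continuous.

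We show that the answer is negative for every $\alpha<1$, and we measure the loss of regularity. For $0<\alpha<1$ put
$$\theta_-(\alpha):=1-\tfrac12\log_2(2-\alpha^2),\qquad \theta_+(\alpha):=\tfrac12+\tfrac12\log_2(1+\alpha),\tag{1.4}$$
so that $\frac12<\theta_-(\alpha)<\theta_+(\alpha)<1$. Under the hypotheses of [12] with $\zeta(t)=t$, a $\theta_-(\alpha)$-Hölder selection always exists. In infinite dimension, however, there may be no continuous selection of finite $p$-variation for any $p<1/\theta_+(\alpha)$, on any interval. In that case no choice of initial point, normal cone or perturbation makes (1.3) solvable. Both exponents tend to $1/2$ as $\alpha\to0$. They leave a gap for fixed $\alpha$, but the gap disappears when nonconvexity is measured by Michael's paraconvexity constant.

The construction uses two classical ingredients: Schoenberg's embedding of the metric $\|x-y\|^\theta$ into a Hilbert space [21], and continuous vector fields without integral curves [11, 22, 13]. The new step is to turn such a field into a Lipschitz constraint. We move a distorted copy of Schoenberg's embedding so that every sufficiently regular selection would produce an integral curve.

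Section 2 compares the $\alpha$-far property with conditions on barycenters. Section 3 gives the construction and its consequences for (1.1)–(1.3). The Hölder selections are obtained in Section 4.

## 2 Notation and preliminaries

Hilbert spaces are real. We write $B[x,r]$ for closed balls, $\mathbb B$ or $\mathbb B_H$ for the closed unit ball, and $d_S(x)=d(x,S)$ for the distance to a set $S$. The symbol $\partial$ denotes the Clarke subdifferential [5]. For a Lipschitz function $f$, the relation $v\in\partial f(x)$ means that
$$\langle v,h\rangle\le \limsup_{y\to x,\ t\downarrow0}t^{-1}[f(y+th)-f(y)]\quad\text{for all }h\in H.$$

A *selection* of a multimapping $C$ on an interval is a mapping $u$ with $u(t)\in C(t)$ for all $t$ in that interval. Intervals always have positive length. For $p\ge1$, a mapping $u$ on a compact interval has *finite $p$-variation* if the sums $\sum_i\|u(t_{i+1})-u(t_i)\|^p$ are bounded over all subdivisions. This holds with $p=1$ if $u$ is absolutely continuous, and with $p=1/\theta$ if $u$ is $\theta$-Hölder.

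For a finite convex combination $m=\sum_i\lambda_ia_i$, put $\sigma^2:=\sum_i\lambda_i\|a_i-m\|^2$. Then
$$\sum_i\lambda_i\|x-a_i\|^2=\|x-m\|^2+\sigma^2\quad(x\in H),\qquad \sum_{i,j}\lambda_i\lambda_j\|a_i-a_j\|^2=2\sigma^2.\tag{2.1}$$

**Definition 1** (see [12]) *Let $\alpha\in\,]0,1]$ and $\rho\in\,]0,+\infty]$. A nonempty closed set $S$ is $(\alpha,\rho)$-far if $\|v\|\ge\alpha$ whenever $v\in\partial d_S(x)$ and $0<d_S(x)<\rho$.*

**Definition 2** *Let $\kappa\in\,]0,1[$ and $\delta\in\,]0,+\infty]$. A nonempty closed set $S$*

- *has property $(V_\kappa)$ if $d_S(m)\le\kappa\sigma$ for every finite convex combination of points of $S$;*
- *is $\kappa$-paraconvex [18] if $d_S(m)\le\kappa r$ for every open ball $B$ of radius $r$ and every $m\in\mathrm{co}\,(S\cap B)$;*
- *has property $(M_{\kappa,\delta})$ if $d_S(\frac{a+b}2)\le\frac\kappa2\|a-b\|$ for all $a,b\in S$ with $\|a-b\|<\delta$.*

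By (2.1), property $(V_\kappa)$ implies $\kappa$-paraconvexity, which in turn implies $(M_{\kappa,\infty})$. We associate with $\kappa$ the exponent
$$\Theta(\kappa):=1-\tfrac12\log_2(1+\kappa^2)\in\,]\tfrac12,1[,\qquad\text{so that}\quad 1+\kappa^2=4^{1-\Theta(\kappa)}.\tag{2.2}$$

For compact subsets of $\mathbb R^n$, Definition 1 is a lower bound on the $\mu$-reach of [3], with $\mu=\alpha$. Attali, Lieutier and Salinas [1] related that notion to convexity defects. Assertions (a) and (b) below are Hilbert space comparisons of the same kind.

**Proposition 1** *Let $S$ be a nonempty closed subset of $H$.*

*(a) If $S$ is $(\alpha,\rho)$-far with $\alpha<1$, then it has property $(M_{\kappa,2\kappa\rho})$ with $\kappa=\sqrt{1-\alpha^2}$.*

*(b) If $S$ has property $(V_\kappa)$, then it is $(\alpha,\infty)$-far with $\alpha=(1-\kappa^2)/(1+\kappa^2)$.*

*(c) If $S$ is $(1,\rho)$-far, then it is uniformly $\rho$-prox-regular.*

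**Proof.** (a) Let $a,b\in S$, $m:=(a+b)/2$ and $R:=\|a-b\|/2<\kappa\rho$. We may suppose that $d_S(m)>0$. Put $r:=\alpha R/\kappa$. By (2.1),
$$d_S(x)\le\sqrt{r^2+R^2}=R/\kappa<\rho\quad\text{for all }x\in B[m,r].$$
Fix $\beta\in\,]0,\alpha[$. Ekeland's principle [10], applied to $-d_S$ on $B[m,r]$, gives a point $x$ of this ball which satisfies $d_S(x)\ge d_S(m)+\beta\|x-m\|$ and minimizes $-d_S+\beta\|\cdot-x\|$ over the ball.

If $x$ were interior, the sum rule and the equality $\partial(-d_S)=-\partial d_S$ would give $\partial d_S(x)\cap\beta\mathbb B\ne\emptyset$. This is impossible, since $0<d_S(x)<\rho$. Hence $\|x-m\|=r$ and $d_S(m)\le R/\kappa-\beta r$. Letting $\beta\uparrow\alpha$, we get $d_S(m)\le(1-\alpha^2)R/\kappa=\kappa R$.

(b) Let $r:=d_S(x)>0$, $v\in\partial d_S(x)$ and $m:=x-rv$. Fix $\varepsilon>0$ and $h\in H$, and put $S_\varepsilon:=S\cap B[x,r+\varepsilon]$. Given $y\in H$ and $t>0$, choose $a\in S$ with $\|y-a\|^2\le d_S(y)^2+t^2$. Then
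$$d_S(y+th)^2-d_S(y)^2\le2t\langle y-a,h\rangle+t^2(1+\|h\|^2),$$
and $a\in S_\varepsilon$ when $(y,t)$ is close to $(x,0)$. Dividing by $t\,(d_S(y+th)+d_S(y))$ and taking the upper limit gives
$$\langle rv,h\rangle\le\sup_{a\in S_\varepsilon}\langle x-a,h\rangle .$$
By separation, $m\in\overline{\mathrm{co}}\,S_\varepsilon$.

By $(V_\kappa)$ and (2.1), every $m'\in\mathrm{co}\,S_\varepsilon$ satisfies $d_S(m')^2\le\kappa^2((r+\varepsilon)^2-\|x-m'\|^2)$. Let $m'\to m$ and then $\varepsilon\to0$. Since $d_S(m)\ge r(1-\|v\|)\ge0$, we find
$$(1-\|v\|)^2\le\kappa^2(1-\|v\|^2).$$
Thus $\|v\|=1$ or $1-\|v\|\le\kappa^2(1+\|v\|)$. In both cases $\|v\|\ge\alpha$.

(c) On the tube $\{0<d_S<\rho\}$, the set $\partial d_S(x)$ is a nonempty convex subset of the unit sphere, hence a singleton $\{v(x)\}$. The mapping $v$ is norm-to-weak continuous by upper semicontinuity of $\partial d_S$. As its values are unit vectors, it is norm continuous. By the mean value theorem, $d_S$ is of class $C^1$ on the tube. This characterizes uniform $\rho$-prox-regularity (see [6] and [12, Proposition 1]). $\square$

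We next need a moment inequality. It is of the type obtained by interpolation in [24], and we include the argument.

**Lemma 1** *Let $1\le q\le2$ and let $\bar x=\sum_i\lambda_ix_i$ be a finite convex combination in a Hilbert space. Then*
$$\sum_i\lambda_i\|x_i-\bar x\|^q\le2^{1-q}\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^q.$$

**Proof.** On the span of the $x_i$, the function $\|x\|^q$ is a constant multiple of the average of $|\langle e,x\rangle|^q$ over unit vectors $e$. It is therefore enough to treat real numbers $x_i$.

Define $P:L^q(\lambda\otimes\lambda)\to L^q(\lambda)$, with complex scalars, by
$$(Pf)(i):=\tfrac12\sum_j\lambda_j\,(f(i,j)-f(j,i)).$$
For $q=1$ its norm is at most $1$. For $q=2$ its adjoint sends $\xi$ to $(i,j)\mapsto\frac12(\xi_i-\xi_j)$, so its norm is at most $2^{-1/2}$. By the Riesz–Thorin theorem, $\|P\|\le2^{1/q-1}$ for $1\le q\le2$. It remains to take $f(i,j)=x_i-x_j$. $\square$

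**Proposition 2** *Let $X,E$ be Hilbert spaces, $\theta\in\,]\frac12,1[$ and $\varepsilon,\kappa\in\,]0,1[$. Suppose that $\Phi:X\to E$ satisfies*
$$((1-\varepsilon)\|x-y\|)^\theta\le\|\Phi(x)-\Phi(y)\|\le((1+\varepsilon)\|x-y\|)^\theta\quad\text{for all }x,y\in X,\tag{2.3}$$
*and that*
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2\theta}4^{1-\theta}\le1+\kappa^2.\tag{2.4}$$
*Then $\Phi(\mathbb B_X)$ is closed and bounded and has property $(V_\kappa)$.*

**Proof.** By (2.3) the set is complete and bounded. Let $a_i=\Phi(x_i)$ with $x_i\in\mathbb B_X$, let $m=\sum_i\lambda_ia_i$ be a convex combination, and put $c:=\Phi(\sum_i\lambda_ix_i)$. Using (2.1), (2.3) and Lemma 1 with $q=2\theta$, we obtain
$$\|c-m\|^2+\sigma^2=\sum_i\lambda_i\|c-a_i\|^2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2\theta}2^{1-2\theta}\sum_{i,j}\lambda_i\lambda_j\|a_i-a_j\|^2\le(1+\kappa^2)\sigma^2 .$$
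Hence $\|c-m\|\le\kappa\sigma$. $\square$

## 3 Nonexistence theorem

Fix $0\le T_0<T$. For a multimapping $C:[T_0,T]\rightrightarrows H$ with nonempty closed values, the hypotheses of the reduction theorem of [12] are the following.

$(\mathbf H_1)$: for some $\alpha\in\,]0,1]$ and $\rho\in\,]0,+\infty]$, every set $C(t)$ is $(\alpha,\rho)$-far.

$(\mathbf H_2)$: for some absolutely continuous $\zeta:[T_0,T]\to\mathbb R_+$, one has $|d(x,C(t))-d(x,C(s))|\le|\zeta(t)-\zeta(s)|$ for all $x,s,t$.

In this section $X:=\ell^2$. We begin with a vector field that has no integral curve. Such fields go back to Godunov [11], and Shkarin [22] constructed them with control of the modulus of continuity. The version we need combines the tail cutoff $G$ of [22] (see also [13]) with the positivity argument of Dieudonné [8].

**Lemma 2** *Let $\nu\in\,]0,1[$. There exist a constant $A$, a bounded continuous mapping $g:X\to X$ and Lipschitz mappings $g_k:X\to X$, $k\ge1$, such that:*

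*(a) $\|g-g_k\|_\infty\le A2^{-k(1-\nu)}$ and $\mathrm{Lip}\,g_k\le A2^{k\nu}$;*

*(b) $d(x+hg(x),\mathbb B_X)\le Ah^2$ for all $x\in\mathbb B_X$ and $h\in\mathbb R$;*

*(c) the equation $\dot x=g(x)$ has no solution with values in $\mathbb B_X$ on any interval.*

**Proof.** Let $Q_n$ be the orthogonal projection onto the coordinates of index at least $n$, and let $\psi(s):=\min\{1,(2-s)^+\}$. Put
$$G(x):=(\psi_n(x)\,x_n)_{n\ge1},\qquad\psi_n(x):=\psi(\|Q_nx\|).$$
Let $n(x)$ be the least $n$ with $\|Q_nx\|<2$. Then $\psi_n(x)=0$ for $n<n(x)$, so $\|G(x)\|\le2$. If $n(x)\le n(y)$, write
$$G(x)_n-G(y)_n=\psi_n(y)(x_n-y_n)+(\psi_n(x)-\psi_n(y))\,x_n .$$
The last term vanishes for $n<n(x)$, and $|\psi_n(x)-\psi_n(y)|\le\|x-y\|$ for all $n$. Hence $G$ is $3$-Lipschitz.

Let $w:=(2^{-n})_{n\ge1}$, and let $x^+,x^-\ge0$ be the coordinatewise positive and negative parts of $x$. Define
$$f_k(x):=w+\sum_{j=0}^k2^{-j(1-\nu)}\big[G(2^jx^+)+G(2^jx^-)\big],\qquad f:=\lim_kf_k .$$
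These mappings have a common bound $M$, and
$$\|f-f_k\|_\infty\le4\sum_{j>k}2^{-j(1-\nu)},\qquad\mathrm{Lip}\,f_k\le6\sum_{j\le k}2^{j\nu}.$$
Let $\pi$ be the metric projection onto $\mathbb B_X$. Put
$$g(x):=f(x)-\langle f(x),\pi x\rangle\,\pi x,$$
and define $g_k$ from $f_k$ in the same way. The operator $z\mapsto z-\langle z,\pi x\rangle\pi x$ has norm at most $1$ and is $2$-Lipschitz in $x$. Thus $\|g\|_\infty\le M$, and (a) holds for a suitable $A$.

If $x\in\mathbb B_X$ and $2M|h|\le1$, then
$$\|x+hg(x)\|^2-1=(\|x\|^2-1)(1-2h\langle f(x),x\rangle)+h^2\|g(x)\|^2\le M^2h^2 .$$
If $2M|h|>1$, the distance in (b) is at most $M|h|\le2M^2h^2$. This gives (b) with $A\ge2M^2$.

To prove (c), suppose after a translation of time that $x:[-h,h]\to\mathbb B_X$ is a solution. Since $g$ is even, $t\mapsto-x(-t)$ is a solution too. We may therefore assume that $x_i(0)\ge0$ for infinitely many $i$.

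We have $\dot x=f(x)-\mu(t)x$, where $\mu$ is continuous and $|\mu|\le M$. All coordinates of $f$ are positive, so each function $x_i(t)\exp\int_0^t\mu$ is strictly increasing. Consequently
$$r_n(t):=\|Q_nx(t)^+\|>0\quad\text{for all }n\text{ and all }t\in\,]0,h].$$
By Dini's theorem, $r_n\to0$ uniformly on $[0,h]$.

Take $n$ so large that $r_n\le1$ and $Mr_n^\nu\le2^{-\nu}-\frac12$ on $[0,h]$. For $t\in\,]0,h]$, choose $j\ge0$ with $2^{-j-1}<r_n(t)\le2^{-j}$. Then $Q_nG(2^jx(t)^+)=2^jQ_nx(t)^+$. The function $y\mapsto\|Q_ny^+\|^2$ is of class $C^1$ with gradient $2Q_ny^+$, and all terms defining $f$ have nonnegative coordinates. Hence, at time $t$,
$$r_n\dot r_n=\langle Q_nx^+,f(x)\rangle-\mu r_n^2\ge(2^{j\nu}-M)r_n^2\ge((2r_n)^{-\nu}-M)r_n^2 .$$
It follows that $\frac d{dt}r_n^\nu\ge\nu/2$ on $]0,h]$. Thus $r_n(h)^\nu\ge\nu h/2$ for all large $n$, which contradicts $r_n(h)\to0$. $\square$

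The next lemma is the core of the construction. By (2.3), a displacement of size $h$ in $X$ costs about $h^\theta$ in the image. We arrange that a displacement along $g$ is compensated, up to an error $O(h)$, by a rotation.

**Lemma 3** *Let $\theta\in\,]\frac12,1[$ and $\varepsilon\in\,]0,1[$, and let $g$ be given by Lemma 2 with $\nu:=\theta-\frac12$. There exist a separable Hilbert space $E$, a strongly continuous group $(U_t)_{t\in\mathbb R}$ of linear isometries of $E$, a constant $L$ and a mapping $\Phi:X\to E$ satisfying (2.3) and*
$$\|U_h\Phi(x+hg(x))-\Phi(x)\|\le L|h|\quad\text{for all }x\in X,\ h\in\mathbb R.\tag{3.1}$$

**Proof.** A change of variable shows that, for some $c>0$,
$$s^{2\theta}=c\int_0^\infty(1-e^{-s^2/r^2})\,r^{2\theta-1}\,dr\quad\text{for all }s\ge0.$$
Let $\varphi_0(s)$ be the contribution of $r\ge1$ to the right-hand side. For $k\ge1$, let $\varphi_k(s)$ be the contribution of $2^{-k}\le r<2^{1-k}$. These functions are nondecreasing, and $\sum_{k\ge0}\varphi_k(s)=s^{2\theta}$.

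Gaussian kernels are positive definite on $X$, so each kernel $\varphi_k(\|x-y\|)$ is conditionally negative definite. By Schoenberg's theorem [21], there are Hilbert spaces $E_k$ and mappings $\gamma_k:X\to E_k$ with
$$\gamma_k(0)=0,\qquad\|\gamma_k(x)-\gamma_k(y)\|^2=\varphi_k(\|x-y\|).$$
Using $1-e^{-z}\le\min\{z,1\}$ and enlarging $A$, we have
$$\mathrm{Lip}\,\gamma_k\le A2^{k(\frac12-\nu)}\quad(k\ge0),\qquad\|\gamma_k\|_\infty\le A2^{-k(\frac12+\nu)}\quad(k\ge1).\tag{3.2}$$
Since $\gamma_k$ is continuous, we may take $E_k$ separable.

Fix $\chi\in C^1(\mathbb R)$ supported in $[-1,1]$ with $\int\chi^2=1$. For $k\ge1$ put
$$\eta_k:=\frac\varepsilon A\,2^{-k(1+\nu)/2},\qquad\chi_k(\tau):=\eta_k^{-1/2}\chi(\tau/\eta_k).$$
By Lemma 2(a),
$$\eta_k\,\mathrm{Lip}\,g_k\le\varepsilon\,2^{-k(1-\nu)/2}\le\varepsilon.\tag{3.3}$$

Let $E$ be the Hilbert sum of $E_0$ and the spaces $L^2(\mathbb R,E_k)$, $k\ge1$. Let $U_t$ act as the identity on $E_0$ and as the translation $\xi\mapsto\xi(\cdot-t)$ on the other summands. Define $\Phi=(\Phi_k)_{k\ge0}$ by
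$$\Phi_0(x):=\gamma_0(x),\qquad\Phi_k(x)(\tau):=\chi_k(\tau)\,\gamma_k(x+\tau g_k(x))\quad(k\ge1).$$
The second bound in (3.2) shows that $\Phi(x)\in E$.

Let $s=\|x-y\|$. For $|\tau|\le\eta_k$, inequality (3.3) places the distance between $x+\tau g_k(x)$ and $y+\tau g_k(y)$ in $[(1-\varepsilon)s,(1+\varepsilon)s]$. Hence, for all $k\ge0$,
$$\varphi_k((1-\varepsilon)s)\le\|\Phi_k(x)-\Phi_k(y)\|^2\le\varphi_k((1+\varepsilon)s).$$
Summing over $k$ gives (2.3).

Now let $y:=x+hg(x)$. We have $\|\Phi_0(y)-\Phi_0(x)\|\le A\|g\|_\infty|h|$. For $k\ge1$, the value of $U_h\Phi_k(y)-\Phi_k(x)$ at $\tau$ is
$$\chi_k(\tau-h)\big[\gamma_k(y+(\tau-h)g_k(y))-\gamma_k(x+\tau g_k(x))\big]+\big[\chi_k(\tau-h)-\chi_k(\tau)\big]\gamma_k(x+\tau g_k(x)).$$
The first term vanishes unless $|\tau-h|\le\eta_k$, and the two arguments of $\gamma_k$ in it differ by
$$h\,(g(x)-g_k(x))+(\tau-h)(g_k(y)-g_k(x)).$$
For the second term we use $\|\chi_k(\cdot-h)-\chi_k\|_2\le|h|\,\|\chi'\|_2/\eta_k$. Therefore
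$$\|U_h\Phi_k(y)-\Phi_k(x)\|\le|h|\Big[\mathrm{Lip}\,\gamma_k\,\|g-g_k\|_\infty+\mathrm{Lip}\,\gamma_k\;\eta_k\,\mathrm{Lip}\,g_k\,\|g\|_\infty+\|\chi'\|_2\frac{\|\gamma_k\|_\infty}{\eta_k}\Big].$$
By Lemma 2(a), (3.2) and (3.3), the three terms in the bracket are $O(2^{-k/2})$, $O(2^{-k\nu/2})$ and $O(2^{-k\nu/2})$. They do not depend on $x$ or $h$, and they are summable because $\nu>0$. This proves (3.1). $\square$

**Theorem 1** *Let $H$ be infinite dimensional and let $\kappa\in\,]0,1[$. There exist a nonempty closed bounded set $S\subset H$ with property $(V_\kappa)$ and a strongly continuous group $(U_t)_{t\in\mathbb R}$ of linear isometries of $H$ such that $C(t):=U_tS$ has the following properties.*

*(a) $C(s)\subset C(t)+|t-s|\,\mathbb B$ for all $s,t\in\mathbb R$.*

*(b) For $1\le p<1/\Theta(\kappa)$, the multimapping $C$ has no continuous selection of finite $p$-variation on any compact interval.*

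**Proof.** Fix first $\theta\in\,]\Theta(\kappa),1[$. By (2.2), inequality (2.4) holds for some $\varepsilon\in\,]0,1[$. Take $E,U_t,\Phi,L$ from Lemma 3, and put $D(t):=U_t\Phi(\mathbb B_X)$. By Proposition 2, the set $D(0)$ is closed and bounded and has property $(V_\kappa)$.

**Step 1.** We show that $D$ is Lipschitz. Let $z=U_s\Phi(x)$ with $x\in\mathbb B_X$, and let $h:=t-s\in[-1,1]$. Put $z':=U_t\Phi(\pi(x+hg(x)))\in D(t)$, where $\pi$ is the projection onto $\mathbb B_X$. By (3.1), (2.3) and Lemma 2(b),
$$\|z-z'\|\le L|h|+(2Ah^2)^\theta\le L'|h|,\qquad L':=L+(2A)^\theta,$$
since $2\theta>1$. Subdividing longer intervals, we get $D(s)\subset D(t)+L'|t-s|\,\mathbb B_E$ for all $s,t$.

**Step 2.** We show that $D$ has no continuous selection of finite $p$-variation when $1\le p<1/\theta$. Suppose that $u$ is such a selection on a compact interval $I$. Write $u(t)=U_t\Phi(x(t))$ with $x(t)\in\mathbb B_X$. For $s,t\in I$, inequality (3.1) gives
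$$\big\|u(t)-U_t\Phi\big(x(s)+(t-s)g(x(s))\big)\big\|\le e(s,t):=\|u(t)-u(s)\|+L|t-s|.$$
Since $U_t$ is an isometry, (2.3) yields
$$(1-\varepsilon)\,\|x(t)-x(s)-(t-s)g(x(s))\|\le e(s,t)^{1/\theta}.\tag{3.4}$$
In particular $x(\cdot)$ is continuous.

For a subdivision $(t_i)$ of $[s,t]\subset I$, put $e_i:=e(t_i,t_{i+1})$. The sums $\sum_ie_i^p$ are bounded, and $\max_ie_i$ tends to $0$ with the mesh. Hence
$$\sum_ie_i^{1/\theta}\le(\max_ie_i)^{1/\theta-p}\sum_ie_i^p\longrightarrow0.$$
Summing (3.4) along the subdivision and passing to the limit, we obtain
$$x(t)-x(s)=\int_s^tg(x(\tau))\,d\tau.$$
This contradicts Lemma 2(c).

**Step 3.** Choose $\theta_n\in\,]\Theta(\kappa),1[$, $n\ge1$, with $\theta_n\to\Theta(\kappa)$. Let $E^n$, $U^n_t$ and $D_n$ be the corresponding objects. Multiplication of the sets by a positive constant preserves $(V_\kappa)$ and the conclusion of Step 2. We may thus assume that
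$$D_n(0)\subset2^{-n}\mathbb B_{E^n},\qquad D_n(s)\subset D_n(t)+2^{-n}|t-s|\,\mathbb B_{E^n}.$$
Identify the separable Hilbert sum $\bigoplus_nE^n$ with a closed subspace of $H$. Let $U_t$ be $\bigoplus_nU_t^n$ on this subspace and the identity on its orthogonal complement. Put $S:=\prod_nD_n(0)$.

The set $S$ is nonempty, closed and bounded. We have $C(t)=\prod_nD_n(t)$, which gives (a). For a convex combination $m=(m_n)$ of points of $S$, let $\sigma_n^2$ be the variance of the $n$-th components. Then
$$d_S(m)^2=\sum_nd(m_n,D_n(0))^2\le\kappa^2\sum_n\sigma_n^2=\kappa^2\sigma^2,$$
so $S$ has property $(V_\kappa)$.

Finally, if $1\le p<1/\Theta(\kappa)$, then $p<1/\theta_n$ for some $n$. The $n$-th component of a continuous selection of $C$ of finite $p$-variation would contradict Step 2. $\square$

Continuity is used in Step 2, and we make no claim about selections with jumps. In the two corollaries below, solutions are absolutely continuous, as in [12]. Solutions of (1.1) and (1.3) are, as usual, required to stay in $C(t)$.

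**Corollary 1** *Let $H$ be infinite dimensional and let $\alpha\in\,]0,1[$. There is a multimapping $C$ with bounded values, satisfying $(\mathbf H_1)$ with this $\alpha$ and $\rho=+\infty$, and $(\mathbf H_2)$ with $\zeta(t)=t$, such that the following hold on every subinterval $[s_0,s_1]$ of $[T_0,T]$.*

*(a) For $1\le p<1/\theta_+(\alpha)$, there is no continuous selection of $C$ of finite $p$-variation.*

*(b) The inclusion (1.3) has no solution, whatever the normal cone, the perturbation $F$ and the initial point.*

*(c) For any integrable function $m\ge\alpha^{-2}$, the inclusion $-\dot u(t)\in m(t)\,\partial d(u(t),C(t))$ has no solution with $u(s_0)\in C(s_0)$.*

**Proof.** Apply Theorem 1 with $\kappa^2=(1-\alpha)/(1+\alpha)$, for which $\Theta(\kappa)=\theta_+(\alpha)$. Each $C(t)$ has property $(V_\kappa)$, so Proposition 1(b) gives $(\mathbf H_1)$. Theorem 1 gives $(\mathbf H_2)$ and (a). Assertion (b) follows from (a) with $p=1$.

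For (c), note that $(\mathbf H_2)$ also holds on $[s_0,s_1]$ with $\zeta(t)=\alpha^2\int_{s_0}^tm$. With this choice the inclusion is (1.2). By the reduction theorem [12, Theorem 1], a solution would solve (1.1), contrary to (b). $\square$

This settles exactly when $(\mathbf H_1)$ and $(\mathbf H_2)$ alone imply existence.

**Corollary 2** *For a Hilbert space $H$ and $\alpha\in\,]0,1]$, the following are equivalent.*

*(a) For every $C$ satisfying $(\mathbf H_1)$ with this $\alpha$ and $(\mathbf H_2)$, and every $u_0\in C(T_0)$, the inclusion (1.1) with the Clarke normal cone has a solution.*

*(b) Every such $C$ has a continuous selection of bounded variation on some subinterval.*

*(c) $H$ is finite dimensional or $\alpha=1$.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Corollary 1. In finite dimension, (1.1) is solvable under $(\mathbf H_2)$ for arbitrary closed sets [23]. If $\alpha=1$, the sets are uniformly $\rho$-prox-regular by Proposition 1(c), and for such sets (1.1) is solvable under $(\mathbf H_2)$ in every Hilbert space [9]. $\square$

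## 4 A Hölder existence result

We now show that the exponent in Theorem 1 cannot be improved. The proof is a subdivision argument of the classical Menger type, in which each time interval is cut at a point adapted to the geometry. It needs only the midpoint property, and it uses neither compactness nor the existence of nearest points.

**Theorem 2** *Let $H$ be any Hilbert space, $\kappa\in\,]0,1[$ and $\delta\in\,]0,+\infty]$. Assume that $C$ satisfies $(\mathbf H_2)$ and that every $C(t)$ has property $(M_{\kappa,\delta})$. Then for each $u_0\in C(T_0)$ there is a selection $u$ of $C$ with $u(T_0)=u_0$ and*
$$\|u(t)-u(s)\|\le K\Big(\int_s^t|\dot\zeta(\tau)|\,d\tau\Big)^{\Theta(\kappa)}\quad\text{for }T_0\le s\le t\le T.\tag{4.1}$$
*The constant $K$ depends only on $\kappa$, $\delta$ and $\int_{T_0}^T|\dot\zeta|$. In particular, $u$ is continuous and has finite $1/\Theta(\kappa)$-variation.*

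**Proof.** Put $\omega(t):=\int_{T_0}^t|\dot\zeta|$. By $(\mathbf H_2)$, the set $C(t)$ depends only on $\omega(t)$, and it is a $1$-Lipschitz function of this variable. The case $\omega(T)=0$ being trivial, we may suppose that $T_0=0$ and $\zeta(t)=t$. Set
$$\theta:=\Theta(\kappa),\qquad p:=1/\theta\in\,]1,2[,\qquad\lambda:=\Big(\frac{1-\kappa}2\Big)^p\in\,]0,\tfrac12[.$$

**Step 1.** Let $h=t-s>0$, $a\in C(s)$ and $b\in C(t)$. Suppose that
$$\|a-b\|\le\Lambda h^\theta\quad\text{and}\quad\Lambda h^\theta+2h<\delta.$$
We claim that there exist $\tau\in[s+\lambda h,t-\lambda h]$ and $c\in C(\tau)$ with
$$\|a-c\|\le\Lambda(\tau-s)^\theta+6h,\qquad\|c-b\|\le\Lambda(t-\tau)^\theta+6h.\tag{4.2}$$

Choose $b'\in C(s)$ with $\|b-b'\|\le2h$. Put $m:=(a+b')/2$ and $R:=\|a-b'\|/2$. Then $2R\le\Lambda h^\theta+2h<\delta$, so some point of $C(s)$ lies within $\kappa R+h$ of $m$. Its projection $z$ onto $B[m,\kappa R]$ satisfies $d(z,C(s))\le h$.

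Put $r_1:=\|a-z\|$ and $r_2:=\|z-b'\|$. Both numbers are at least $(1-\kappa)R$, and $r_1^2+r_2^2\le2(1+\kappa^2)R^2$ by (2.1). The concavity of $r\mapsto r^{p/2}$ and (2.2) give
$$r_1^p+r_2^p\le2(1+\kappa^2)^{p/2}R^p=(2R)^p.$$
Let $\mu:=(r_1/2R)^p$ if $R>0$, and $\mu:=1/2$ if $R=0$. In both cases
$$\lambda\le\mu\le1-\lambda,\qquad r_1\le2R\mu^\theta,\qquad r_2\le2R(1-\mu)^\theta.$$
With $\tau:=s+\mu h$, it follows that
$$r_1\le\Lambda(\tau-s)^\theta+2h,\qquad r_2\le\Lambda(t-\tau)^\theta+2h.$$
Since $d(z,C(\tau))\le h+\mu h<2h$, there is $c\in C(\tau)$ with $\|c-z\|\le2h$. The triangle inequality gives (4.2).

**Step 2.** Define
$$\Lambda_0:=2,\qquad\Lambda_{n+1}:=\Lambda_n+6\lambda^{-\theta}(1-\lambda)^{n(1-\theta)}.$$
As $\theta<1$, this sequence increases to a finite limit $\Lambda_*$. Choose $\ell\in\,]0,1]$ such that $T/\ell$ is an integer and $(\Lambda_*+2)\ell^\theta<\delta$. Put $u(0):=u_0$, and choose $u(\ell)\in C(\ell)$ within $2\ell$ of $u_0$.

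We construct subdivisions $\mathcal P_n$ of $[0,\ell]$, starting with $\mathcal P_0=\{[0,\ell]\}$, and values $u(t)\in C(t)$ at their nodes, so that every $[s,t]\in\mathcal P_n$ satisfies
$$t-s\le(1-\lambda)^n\ell,\qquad\|u(t)-u(s)\|\le\Lambda_n(t-s)^\theta.\tag{4.3}$$
This holds for $n=0$. Given $\mathcal P_n$, the choice of $\ell$ allows us to apply Step 1 to each of its intervals, with $\Lambda=\Lambda_n$. We cut the interval at $\tau$ and set $u(\tau):=c$. If the interval has length $h$ and one of its two parts has length $h'$, then $\lambda h\le h'\le(1-\lambda)h$. Hence
$$6h\le6\lambda^{-\theta}(1-\lambda)^{n(1-\theta)}(h')^\theta,$$
and (4.2) gives (4.3) for $n+1$.

**Step 3.** The set $Z$ of all nodes is dense in $[0,\ell]$. Let $J\in\mathcal P_n$ and $t\in Z\cap J$. There are nested intervals $J=J_0\supset\dots\supset J_k$, with $J_i\in\mathcal P_{n+i}$, such that $t$ is an endpoint of $J_k$. The left endpoints of $J_i$ and $J_{i+1}$ either coincide or are the endpoints of one of the two parts of $J_i$. By (4.3),
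$$\|u(t)-u(\min J)\|\le K_1|J|^\theta,\qquad K_1:=\Lambda_*\sum_{i\ge0}(1-\lambda)^{i\theta}.$$
Thus $u(Z\cap J)$ has diameter at most $2K_1|J|^\theta$.

Let $s<t$ belong to $Z$. Among the intervals of $\bigcup_n\mathcal P_n$ of length at most $t-s$, the maximal ones form a subdivision of $[0,\ell]$, and each has length at least $\lambda(t-s)$. At most $2+1/\lambda$ consecutive such intervals cover $[s,t]$. Therefore
$$\|u(t)-u(s)\|\le2K_1(2+1/\lambda)(t-s)^\theta.$$
So $u$ extends to a $\theta$-Hölder mapping on $[0,\ell]$. The extension is a selection, because the graph of $C$ is closed by $(\mathbf H_2)$. Repeating the construction from $u(\ell)$ on $[\ell,2\ell]$, and so on up to $T$, gives (4.1). $\square$

For paraconvex values, Theorems 1 and 2 match exactly, and the optimal exponent is attained.

**Corollary 3** *Let $H$ be infinite dimensional, $\kappa\in\,]0,1[$ and $\theta\in\,]0,1]$. Every multimapping $C:[T_0,T]\rightrightarrows H$ that is Lipschitz for the Hausdorff distance and has nonempty closed $\kappa$-paraconvex values admits a $\theta$-Hölder selection if and only if*
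$$\theta\le1-\tfrac12\log_2(1+\kappa^2).$$

**Proof.** Since $\kappa$-paraconvexity implies $(M_{\kappa,\infty})$, the condition is sufficient by Theorem 2. Since $(V_\kappa)$ implies $\kappa$-paraconvexity, it is necessary by Theorem 1 with $p=1/\theta$. $\square$

We return to the hypotheses of [12]. Let $H$ be infinite dimensional. Denote by $\theta^*(\alpha)$ the supremum of the $\theta\in\,]0,1]$ such that every $C$ satisfying $(\mathbf H_1)$ with constant $\alpha$, and $(\mathbf H_2)$ with $\zeta(t)=t$, has a $\theta$-Hölder selection.

**Corollary 4** *(a) In any Hilbert space, if $C$ satisfies $(\mathbf H_1)$ with $\alpha<1$ and $(\mathbf H_2)$, then every $u_0\in C(T_0)$ is the initial point of a selection satisfying (4.1) with exponent $\theta_-(\alpha)$. This selection is continuous and has finite $p$-variation for $p=1/\theta_-(\alpha)<2$.*

*(b) Let $H$ be infinite dimensional and $p\ge1$. Every $C$ satisfying $(\mathbf H_1)$, for some $\alpha$ and $\rho$, and $(\mathbf H_2)$ has a continuous selection of finite $p$-variation if and only if $p\ge2$.*

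*(c) Let $H$ be infinite dimensional. For $0<\alpha<1$ one has $\theta_-(\alpha)\le\theta^*(\alpha)\le\theta_+(\alpha)$. In particular $\theta^*(\alpha)\to\frac12$ as $\alpha\to0$, and*
$$\frac{1-\alpha}{4\ln2}\le1-\theta^*(\alpha)\le\frac{1-\alpha}{\ln2}.$$

**Proof.** Assertion (a) follows from Proposition 1(a) and Theorem 2, because $\Theta(\sqrt{1-\alpha^2})=\theta_-(\alpha)$.

Since $\alpha$ may always be decreased in $(\mathbf H_1)$, assertion (a) gives the sufficiency in (b). If $p<2$, then $p<1/\theta_+(\alpha)$ for small $\alpha$, and Corollary 1(a) gives the necessity.

The first two inequalities in (c) follow from (a) and Corollary 1(a). For the last two, the inequality $\ln(1+z)\le z$ gives
$$1-\theta_-(\alpha)=\frac{\ln(2-\alpha^2)}{2\ln2}\le\frac{1-\alpha}{\ln2},\qquad1-\theta_+(\alpha)=\frac{-\ln\big(1-\frac{1-\alpha}2\big)}{2\ln2}\ge\frac{1-\alpha}{4\ln2}.\qquad\square$$

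The loss of regularity $1-\theta^*(\alpha)$ is thus determined within a factor $4$ for every $\alpha\in\,]0,1[$. We do not know its exact value.
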